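# Computing Moment Kernels in Subexponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment kernels compare two distributions over sequences, given as weighted automata, through the $m$-th moments of the counts of their $n$-grams. The algorithm of Cortes and Mohri (2005) computes the moment for one sequence $x$ in an automaton $A$ in $O(m|A||x|)$ time and space. It obtains the kernel by treating each $n$-gram separately, which costs a further factor of $\sigma^n$ in the worst case over an alphabet of size $\sigma$.

We show that the $n$-grams need not be enumerated. For automata with $q$ states, possibly cyclic and nondeterministic, the kernel can be computed exactly in $\sigma q^3\,2^{O(\sqrt{mn\log\sigma\log q})}$ operations. Under the Exponential Time Hypothesis, this exponent is optimal up to an absolute constant for every $m\ge2$ and $\sigma\ge2$. In contrast, every transducer representing the kernel has size exponential in $n$. We also improve the bound for a single sequence: for acyclic automata the space drops to $O(|A|+|x|)$, and for deterministic acyclic automata the time drops to $O(|A|(|x|+m\log(|x|+1)))$.

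**Keywords:** kernel methods, moment kernels, weighted automata, borders of strings, subexponential algorithms, Exponential Time Hypothesis

## 1. Introduction

In speech processing and computational biology, the input to a classifier is often a distribution over sequences, represented by a weighted automaton. A small automaton can describe exponentially many sequences. To apply kernel methods to such data, one needs algorithms that work directly on the automata.

Rational kernels (Cortes, Haffner, & Mohri, 2003) provide such algorithms. In particular, the kernel based on the expected counts of all $n$-grams can be computed in time polynomial in $n$ and in the size of the automata. Cortes and Mohri (2005) introduced *moment kernels*, which use higher moments of these counts, and showed that they improve spoken-dialog classification. Their main algorithmic result (Propositions 3 and 4 of that paper) is a transducer computing the $m$-th moment of the count of a sequence $x$ in $O(m|A||x|)$ time and space. The kernel is computed from the union of these transducers over all $\sigma^n$ sequences of length $n$. A lazy implementation visits only the $n$-grams that occur, but an automaton with $n+1$ states can contain all of them.

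Moments of counts have also been studied for Markov sources (Nicodème, Salvy, & Flajolet, 2002; Nuel, 2009), and there are general methods for moments of additive functions of paths (Li & Eisner, 2009; Zmigrod, Vieira, & Cotterell, 2021). These methods handle a given pattern or a given list of features. They can add up the counts of many sequences before taking a power, but a moment kernel takes a separate power for each $n$-gram. We know of no earlier exact algorithm for moment kernels of order $m\ge2$ whose worst-case cost is subexponential in $n$.

This paper gives such an algorithm. For two automata with at most $q$ states, it uses

$$O\Big(\sigma q^3\,2^{6\sqrt{mn\log\sigma\,\log(2q+1)}}\Big) \tag{1}$$

operations (Theorem 1). For fixed $m$ and $\sigma$ and automata of polynomial size, the exponent thus falls from order $n$ to order $\sqrt{n\log n}$. We prove a matching conditional lower bound on the exponent (Theorem 2).

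The algorithm builds on three known ideas. Overlapping occurrences are handled by the cluster method of Goulden and Jackson (1979). The $n$-grams are grouped by their sets of borders, whose structure was described by Guibas and Odlyzko (1981) and Rivals and Rahmann (2003). Several copies of an unknown string are read in parallel, as in the test for powers in a regular language of Anderson et al. (2009). Our additional observation is that the sequences with prescribed borders are built from independent factors, each occurring more often than all later ones together. The frequent factors are short enough to be enumerated, and the others have few enough copies to be read in parallel.

Section 2 recalls the definitions, and Section 3 describes the sequences with prescribed borders. Section 4 presents the algorithms, first for one sequence and then for all $n$-grams. Section 5 proves the lower bounds.

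## 2. Moment kernels

This section fixes the notation and the model of computation. Logarithms are in base 2.

### 2.1. Weighted automata

Let $\Sigma$ be an alphabet of size $\sigma\ge2$. A weighted automaton $A$ with $q$ states and no $\epsilon$-transitions is given by a row vector $\alpha$, a column vector $\omega$, and real $q\times q$ matrices $M_a$, $a\in\Sigma$. For $u=a_1\cdots a_k$, write $M_u=M_{a_1}\cdots M_{a_k}$. The weight of $u$ is

$$[\![A]\!](u)=\alpha M_u\omega .$$

The size $|A|$ is the number of states and transitions. We call $A$ *deterministic* if each row of each $M_a$ has at most one nonzero entry.

We assume throughout that $\sum_uM_u$ converges absolutely in each entry. This holds for all acyclic automata, and for all trim automata with nonnegative weights that define a probability distribution. Then

$$G=\sum_{u\in\Sigma^*}M_u=\Big(I-\sum_{a\in\Sigma}M_a\Big)^{-1}. \tag{2}$$

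Our upper bounds count arithmetic operations at unit cost.[1]

### 2.2. Definition of moment kernels

Let $|u|_x$ be the number of occurrences, possibly overlapping, of a nonempty string $x$ in $u$. For $m,n\ge1$, the moments and the moment kernel of Cortes and Mohri (2005) are

$$c_m^A(x)=\sum_{u\in\Sigma^*}|u|_x^m\,[\![A]\!](u),\qquad K_m^n(A,B)=\sum_{x\in\Sigma^n}c_m^A(x)\,c_m^B(x). \tag{3}$$

Following these authors, we use the identity

$$N^m=\sum_{k=1}^m\kappa_k\binom Nk,\qquad \kappa_k=k!\,S(m,k), \tag{4}$$

where the $S(m,k)$ are Stirling numbers of the second kind. The coefficients $\kappa_k$ depend only on $m$ and can be tabulated in $O(m^2)$ operations.

## 3. Sequences with prescribed borders

The borders of a string determine how its occurrences can overlap. This section shows that there are few possible sets of borders and parametrizes the strings having a given set.

### 3.1. Definition

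Let $x\in\Sigma^n$, and let $x[i..j]$ denote its factor from position $i$ to position $j$. A *border* of $x$ is a prefix that is also a suffix. Let $L(x)$ be the set of lengths of the borders of $x$, including $0$ and $n$. An integer $1\le d\le n$ is a *period* of $x$ when $n-d\in L(x)$. We use the theorem of Fine and Wilf (1965) in the following form: a string of length at least $d+e$ with periods $d$ and $e$ has period $\gcd(d,e)$.

Let $\mathcal L_n$ be the family of sets $L$ with $\{0,n\}\subseteq L\subseteq\{0,\dots,n\}$ such that:

- **(a)** if $\ell<\ell'$ are consecutive elements of $L$, then $2\ell-\ell'$ is negative or belongs to $L$;
- **(b)** for each $j\ge0$, the set $L\cap[2^j,2^{j+1})$ is empty or an arithmetic progression.

The next lemma is a weak form of results of Guibas and Odlyzko (1981).

**Lemma 1.** *For every $x\in\Sigma^n$, $L(x)\in\mathcal L_n$. The family $\mathcal L_n$ has size $2^{O(\log^2(n+1))}$ and can be listed within a time bound of the same form.*

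**Proof:** If $\ell<\ell'$ belong to $L(x)$, then $x[1..\ell']$ begins and ends with $x[1..\ell]$. When $2\ell-\ell'\ge0$, these two copies overlap in a string of length $2\ell-\ell'$. This string is a border of $x[1..\ell]$, hence of $x$. This proves (a).

Let $\ell$ be the largest element of $L(x)\cap[2^j,2^{j+1})$, and let $d$ be the least period of $x[1..\ell]$. For $1\le e\le\ell-2^j$, we have $\ell-e\in L(x)$ if and only if $e$ is a period of $x[1..\ell]$. Such a period satisfies $d\le e<\ell/2$, so it is a multiple of $d$ by the theorem of Fine and Wilf. Conversely, the multiples of $d$ in this range are periods. This proves (b).

A progression is specified by three integers, so at most $(n+1)^{3(1+\log n)}$ sets satisfy (b). We list them and test the remaining conditions. □

### 3.2. Templates

Let $L=\{0=\ell_0<\ell_1<\dots<\ell_k=n\}$ belong to $\mathcal L_n$. We define strings $\tau_0,\dots,\tau_k$ of *variables*. Each variable has a prescribed positive length, and the lengths in $\tau_i$ add up to $\ell_i$. Each $\tau_i$ is both a prefix and a suffix of $\tau_{i+1}$. Start with the empty string $\tau_0$ and proceed as follows.

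- If $\ell_{i+1}>2\ell_i$, introduce a new variable $y$ of length $\ell_{i+1}-2\ell_i$ and set $\tau_{i+1}=\tau_i\,y\,\tau_i$.
- Otherwise, by (a), $2\ell_i-\ell_{i+1}=\ell_{i'}$ for some $i'<i$. Write $\tau_i=\tau_{i'}\rho=\rho'\tau_{i'}$ and set $\tau_{i+1}=\tau_i\rho=\rho'\tau_i$.

We call $\tau=\tau_k$ the *template* of $L$. Let $y_1,y_2,\dots$ be its variables in order of introduction. Let $\lambda_j$ be the length of $y_j$ and $\mu_j$ its number of occurrences in $\tau$, so that $\sum_j\lambda_j\mu_j=n$. An *assignment* replaces each $y_j$ by a string in $\Sigma^{\lambda_j}$.

For example, the template of $\{0,1,3,5,12\}$ is

$$y_1y_2y_1y_2y_1\;y_3\;y_1y_2y_1y_2y_1,$$

with lengths $1,1,2$ and multiplicities $6,4,1$.

**Lemma 2.** *Substitution in $\tau$ is a bijection from the assignments to the strings $x\in\Sigma^n$ with $L\subseteq L(x)$. Moreover, for every $j$,*

$$\mu_j>\sum_{l>j}\mu_l. \tag{5}$$

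**Proof:** Each $\tau_i$ is a prefix and a suffix of $\tau$, so every assignment gives a string $x$ with $L\subseteq L(x)$. Distinct assignments give distinct strings, since each variable occurs at a fixed position.

Conversely, suppose $L\subseteq L(x)$. Give the variable introduced in $\tau_{i+1}$, if there is one, the value $x[\ell_i+1..\ell_{i+1}-\ell_i]$. We show by induction that $\tau_i$ has value $x[1..\ell_i]$. The value of $\tau_{i+1}$ and the string $x[1..\ell_{i+1}]$ have the same length, and both begin and end with $x[1..\ell_i]$. They agree on any remaining positions by the choice of the new variable. Thus they are equal, and $\tau$ has value $x$.

For (5), fix $j$. Let $d_i$ be the number of occurrences of $y_j$ in $\tau_i$ minus the total number of occurrences of later variables. We have $d_i=0$ before $y_j$ is introduced, and $d_i=1$ at the step introducing it. We show by induction that the sequence is nondecreasing. A subsequent step of the first kind gives $d_{i+1}=2d_i-1\ge d_i$, since $d_i\ge1$. A step of the second kind gives $d_{i+1}=2d_i-d_{i'}\ge d_i$, since $i'<i$. Hence $d_k\ge1$. □

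## 4. Algorithms

We begin with a formula for the moment of one sequence. We then show how to sum expressions of this form over all sequences with prescribed borders, and finally over all $n$-grams.

### 4.1. Case of a single sequence

For $x\in\Sigma^n$ and any set $L\subseteq\{0,\dots,n\}$, define

$$C_L(x)=M_xG+\sum_{\ell\in L,\ 0<\ell<n}M_{x[1..n-\ell]}, \tag{6}$$

$$f_L^A(x)=\sum_{k=1}^m\kappa_k\;\alpha G\,C_L(x)^{k-1}M_xG\,\omega. \tag{7}$$

The following is a matrix form of the cluster method (Goulden & Jackson, 1979).

**Proposition 1.** *For every $x\in\Sigma^n$, $c_m^A(x)=f^A_{L(x)}(x)$.*

**Proof:** Let

$$R=x\Sigma^*\cup\{x[1..n-\ell]:\ell\in L(x),\ 0<\ell<n\}.$$

If $v$ begins with $x$ and $z$ is nonempty, then $zv$ begins with $x$ if and only if $z\in R$. This is clear when $|z|\ge n$. When $|z|=n-\ell<n$, both conditions say that $x=z\,x[1..\ell]$.

Take a string $u$ with $k$ distinct marked occurrences of $x$, and cut it just before each one. By the preceding remark, applied from right to left, this is a bijection onto the tuples $(z_0,\dots,z_k)$ with $z_0\in\Sigma^*$, $z_1,\dots,z_{k-1}\in R$, and $z_k\in x\Sigma^*$. Since $\sum_{z\in R}M_z=C_{L(x)}(x)$,

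$$\sum_u\binom{|u|_x}{k}M_u=G\,C_{L(x)}(x)^{k-1}M_xG.$$

The rearrangement is valid because the right side is a finite product of absolutely convergent series. Identity (4) completes the proof. □

This formula already improves the bounds for one sequence. As in Cortes and Mohri (2005), the coefficients $\kappa_k$ are taken as given in the next statement.

**Proposition 2.** *Let $A$ be acyclic and $x\in\Sigma^n$. Then $c_m^A(x)$ can be computed in $O(m|A|n)$ time and $O(|A|+n)$ working space. If $A$ is also deterministic, it can be computed in $O(|A|(n+m\log(n+1)))$ time and $O(|A|\log(n+1)+n)$ working space.*

**Proof:** The set $L(x)$ is found in $O(n)$ time from the failure function of $x$ (Knuth, Morris, & Pratt, 1977). Order the states topologically. Multiplying a vector by $G$ then amounts to solving a sparse triangular system, in $O(|A|)$ time. We compute $M_xG\omega$ once, and then the vectors $\alpha GC^{k-1}$ in turn, where $C=C_{L(x)}(x)$. Each product $vC$ is obtained from the successive vectors $vM_{x[1..i]}$ in $O(|A|n)$ time, keeping a constant number of vectors. This proves the first claim.

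Now let $A$ be deterministic. By Lemma 1, the elements of $L(x)\setminus\{n\}$ in $[2^j,2^{j+1})$, if any, have the form $\ell,\ell-d,\dots,\ell-(r-1)d$. We take $d=1$ when $r=1$. Put $w=x[1..d]$. The string $x$ ends with $x[1..\ell]$, which has period $d$ when $r\ge2$. The corresponding terms of (6) therefore add up to

$$M_{x[1..n-\ell]}\sum_{i=0}^{r-1}M_w^i=M_{x[1..n-\ell]}\,(I-M_{w^r})\,(I-M_w)^{-1}. \tag{8}$$

Every $M_u$ has at most one nonzero entry per row, and $M_{ua}$ is obtained from $M_u$ in $O(|A|)$ time. One scan of $x$ gives all the required prefix matrices. Since $|w^r|\le2\ell<2^{j+2}$, the matrices $M_w$ and $M_{w^r}$, for all $j$ together, also cost $O(|A|n)$. Finally, $M_w$ is strictly triangular, so a vector can be multiplied by (8) in $O(|A|)$ time. After this preprocessing, each product $vC$ costs $O(|A|\log(n+1))$. □

### 4.2. Case of a fixed set of borders

We say that $F:\Sigma^n\to\mathbb R$ has a *$t$-pass program of width $D$* if

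$$F(x)=\beta\,E_1(z_1)E_2(z_2)\cdots E_{tn}(z_{tn})\,\gamma,\qquad z_1\cdots z_{tn}=x^t, \tag{9}$$

where the vectors $\beta,\gamma$ and the $D\times D$ matrices $E_i(a)$ do not depend on $x$. The next proposition is the main step of the algorithm.

**Proposition 3.** *Given $L\in\mathcal L_n$ and a $t$-pass program of width $D\ge2$ for $F$, the sum of $F(x)$ over all $x\in\Sigma^n$ with $L\subseteq L(x)$ can be computed in*

$$O\Big(tn\sigma D^3\,2^{4\sqrt{tn\log\sigma\log D}}\Big)$$

*operations.*

**Proof:** By Lemma 2, we must sum over the assignments of the template $\tau$. Fix a real number $\theta>0$. Call $y_j$ *heavy* if $\mu_j>\theta$ and *light* otherwise.

Since $\sum_j\lambda_j\mu_j=n$, the heavy variables have total length at most $n/\theta$. They therefore have at most $\sigma^{n/\theta}$ assignments. If there is a light variable, (5) applied to the first one shows that the light multiplicities add up to less than $2\theta$. In all cases, the number $N$ of occurrences of light variables in $\tau^t$ satisfies

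$$N\le\min(2t\theta,\ tn). \tag{10}$$

Number these occurrences $1,\dots,N$ from left to right. Let $o_s$ be the number of letters of $x^t$ preceding occurrence $s$. When its variable has value $w$, this occurrence contributes to (9) the factor

$$P_s(w)=E_{o_s+1}(w_1)\cdots E_{o_s+|w|}(w_{|w|}).$$

We first sum over each light variable separately. Let $J_j\subseteq\{1,\dots,N\}$ be the set of occurrences of a light variable $y_j$. Since Kronecker products multiply factor by factor,

$$U_j:=\sum_{w\in\Sigma^{\lambda_j}}\ \bigotimes_{s\in J_j}P_s(w)=\prod_{i=1}^{\lambda_j}\Big(\sum_{a\in\Sigma}\ \bigotimes_{s\in J_j}E_{o_s+i}(a)\Big), \tag{11}$$

with the product taken in increasing order of $i$. Put $\nu=|J_j|$. A $D^\nu\times D^\nu$ matrix can be multiplied by a Kronecker product of $\nu$ matrices of size $D\times D$ in $O(\nu D^{2\nu+1})$ operations, by applying one factor at a time. As $\sum_j\lambda_j|J_j|\le tn$, all the tables $U_j$ are computed in $O(tn\sigma D^{2N+1})$ operations.

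Next, fix an assignment of the heavy variables. Multiplying the matrices that lie outside the light occurrences takes $O(tnD^3)$ operations and puts (9) in the form

$$\beta R_0P_1R_1\cdots P_NR_N\gamma,$$

where the $R_s$ are known. If $N=0$, this is the required value. Otherwise, expand the product, writing $i_s$ and $k_s$ for the row and column indices of $P_s$. Distinct light variables are assigned independently, so the sum over all their assignments is

$$\sum_{i_1,k_1,\dots,i_N,k_N}(\beta R_0)_{i_1}\Big(\prod_{s=1}^{N-1}(R_s)_{k_s,i_{s+1}}\Big)(R_N\gamma)_{k_N}\prod_{j\text{ light}}U_j\big[(i_s)_{s\in J_j},(k_s)_{s\in J_j}\big].$$

This is evaluated in $O(ND^{2N})$ operations. We add the results over all heavy assignments. By (10), the total cost is

$$O\big(tn\sigma D^3\,\sigma^{n/\theta}D^{4t\theta}\big).$$

The choice $\theta=\sqrt{n\log\sigma/(4t\log D)}$ gives the stated bound. □

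### 4.3. General case

Proposition 1 requires the exact set of borders, while Proposition 3 allows additional borders. Inclusion–exclusion over $\mathcal L_n$ connects the two.

**Theorem 1.** *Let $A$ and $B$ be weighted automata with at most $q$ states over an alphabet of size $\sigma\ge2$. For all $m,n\ge1$, a deterministic algorithm computes $K_m^n(A,B)$ exactly in*

$$O\Big(\sigma q^3\,2^{6\sqrt{mn\log\sigma\,\log(2q+1)}}\Big)$$

*operations. The implied constant is absolute.*

**Proof:** Add isolated states so that both automata have $q$ states, and compute the matrix (2) for each in $O(\sigma q^2+q^3)$ operations. For $L\in\mathcal L_n$, let $F_L(x)=f_L^A(x)f_L^B(x)$.

We first construct a $2m$-pass program of width $D=2q+1$ for $F_L$. It maintains a row vector $(v,h,s)\in\mathbb R^q\times\mathbb R^q\times\mathbb R$, initially $(\alpha G,0,0)$. On reading the letter $a$ at position $i$ of pass $k\le m$, it performs these updates in order:

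1. $v\leftarrow vM_a$;
2. if $i<n$ and $n-i\in L$, then $h\leftarrow h+v$;
3. if $i=n$, then $s\leftarrow s+\kappa_k\,vG\omega$, followed by $v\leftarrow h+vG$ and $h\leftarrow0$.

The combined update is linear and depends on $x$ only through $a$. By (6) and induction, pass $k$ starts with $v=\alpha GC_L(x)^{k-1}$ and $h=0$. After $m$ passes, therefore, $s=f_L^A(x)$. At the end of pass $m$ we also apply the linear map $(v,h,s)\mapsto(s\,\alpha_BG_B,0,0)$, where the subscript refers to $B$. We then make $m$ passes with the data of $B$. The final value of $s$ is $F_L(x)$. The matrices of this program are constructed in $O(mn\sigma q^3)$ operations.

For $L,L'\in\mathcal L_n$, define

$$Z(L,L')=\sum_{x:\,L'\subseteq L(x)}F_L(x),\qquad Y(L,L')=\sum_{x:\,L(x)=L'}F_L(x).$$

Proposition 3, with $t=2m$, computes each $Z(L,L')$. Every $L(x)$ belongs to $\mathcal L_n$, so

$$Y(L,L')=Z(L,L')-\sum_{L''\in\mathcal L_n,\ L''\supsetneq L'}Y(L,L''). \tag{12}$$

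This determines all $Y(L,L')$, in decreasing order of $|L'|$, in $O(n|\mathcal L_n|^3)$ operations. By Proposition 1,

$$K_m^n(A,B)=\sum_{L\in\mathcal L_n}Y(L,L).$$

By Lemma 1, the total cost, including the computation of the $\kappa_k$, is at most

$$m^2n\,2^{O(\log^2(n+1))}\cdot\sigma q^3\,2^{4\sqrt2\,\sqrt{mn\log\sigma\log D}}.$$

The factor before the dot is $O(2^{0.3\sqrt{mn}})$, and $4\sqrt2+0.3<6$. □

The same proof computes $\sum_x\prod_ic_{m_i}^{A_i}(x)$ for any list of automata and orders, with $t=\sum_im_i$ passes. It thus also applies to kernels based on variances or on other fixed polynomials in the moments.

## 5. Lower bounds

This section shows that Theorem 1 cannot be obtained by constructing a small transducer, and that its exponent has the right order for arbitrary algorithms.

Fix two letters $0,1\in\Sigma$ and an integer $p\ge1$. A *block* is a string

$$110\,a_10\,a_20\cdots a_p0,\qquad a_i\in\Sigma, \tag{13}$$

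of length $\lambda=2p+3$. In a concatenation of blocks and additional letters $0$, the factor $11$ occurs exactly at the beginnings of the blocks.

### 5.1. Size of the transducers

For a weighted transducer $T$, let $[\![T]\!](u,x)$ be the total weight of its successful paths with input $u$ and output $x$. We assume that no cycle has both empty input and empty output, so that this sum is finite. The next proposition applies to any transducer computing the moments of all $n$-grams. It also applies to any transducer associated with the kernel itself, since $K_m^n(u,x)=|u|_x^m$ for strings $u$ and $x$ with $|x|=n$.

**Proposition 4.** *Let $m\ge2$ and $n\ge5$. If $[\![T]\!](u,x)=|u|_x^m$ for all $u\in\Sigma^{2n}$ and $x\in\Sigma^n$, then $T$ has at least $\sigma^{\lfloor(n-3)/2\rfloor}/(n+1)$ states.*

**Proof:** Let $p=\lfloor(n-3)/2\rfloor$. Let $W\subseteq\Sigma^n$ be the set of blocks, each followed by $0$ if $n$ is even. For $y,z\in W$, put $H_{y,z}=\sum_{x\in W}[\![T]\!](yz,x)$. This is $2^m$ if $y=z$ and $2$ otherwise. Thus $H$ is positive definite and has rank $\sigma^p$.

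Cut each path contributing to $H_{y,z}$ immediately after it reads the last letter of $y$. Classify the paths by the state at the cut and by the number $i\in\{0,\dots,n\}$ of letters already output. Membership in $W$ constrains each position separately. Hence the total weight of a class is a function of $y$ times a function of $z$. The rank of $H$ is therefore at most $n+1$ times the number of states. □

### 5.2. Arbitrary algorithms

We reduce from satisfiability. Distributing clauses among several automata is a standard way to obtain lower bounds for automata intersection (see Fernau & Krebs, 2017, for bounds of this kind). Anderson et al. (2009) encode an intersection by asking that a concatenation be a power. In our construction, two overlapping occurrences of an $n$-gram force it to be a power, and a signed sum isolates the contribution of $m$ distinct occurrences.

Put $b=\lfloor\log\sigma\rfloor$.

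**Proposition 5.** *Let $m\ge2$ and $p,r,g\ge1$, and put $n=r(2p+3)$. Let $\varphi$ be a 3-CNF formula on $pb$ variables with at most $(m-1)rg$ clauses, and let $\#\varphi$ be its number of satisfying assignments. In time polynomial in $m,n,\sigma,2^g$, one can construct deterministic acyclic automata $A^+,A^-,B$, with all weights equal to 1 and at most $mn2^{g+2}$ states each, such that*

$$K_m^n(A^+,B)-K_m^n(A^-,B)=m!\;\#\varphi. \tag{14}$$

**Proof:** Restrict the letters $a_i$ in (13) to a subset of $\Sigma$ of size $2^b$, each letter encoding $b$ bits. Blocks then correspond bijectively to truth assignments. Let $X\subseteq\Sigma^n$ be the set of concatenations of $r$ blocks, and let $B$ be the automaton with $n+1$ states accepting $X$. For $x\in\Sigma^n$, the moment $c_m^B(x)$ is 1 if $x\in X$ and 0 otherwise.

Consider the strings

$$u=u_1\,0\,u_2\,0\cdots0\,u_{m-1},$$

where $u_1$ consists of $r+1$ blocks and every other $u_j$ consists of $r$ blocks. Distribute the clauses of $\varphi$ among the block positions, at most $g$ to each. Call $u$ *valid* if every block satisfies the clauses given to its position.

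The string $u$ has $m$ *windows* of length $n$: the first $r$ blocks of $u_1$, the last $r$ blocks of $u_1$, and $u_2,\dots,u_{m-1}$. In the second window, mark the first letter of the last block. In every other window, mark the first letter. Each marked letter is a $1$ and belongs to exactly one window. For $e\in\{0,1\}^m$, let $u^e$ be obtained by writing $e_i$ at the marked position of window $i$. The map $(u,e)\mapsto u^e$ is injective.

Let $A^+$ accept the strings $u^e$ with $u$ valid and an even number of zeros in $e$. Let $A^-$ accept those with $u$ valid and an odd number of zeros. A state records the position, the parity so far, and which clauses of the current block are already satisfied. The strings have length at most $mn+m-2$, so $2mn\cdot2\cdot2^g$ states suffice. The automata are deterministic and acyclic, and can be built within the stated time.

Let $x\in X$. It contains $r$ copies of $11$ at intervals of $\lambda$, the first at its beginning. In $u^e$, the factor $11$ occurs only at the beginnings of unaltered blocks. Consecutive blocks begin $\lambda$ letters apart within a string $u_j$, and $\lambda+1$ letters apart across a separator. Every occurrence of $x$ is therefore an unaltered window. Thus

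$$|u^e|_x=\sum_{i=1}^me_i\zeta_i,$$

where $\zeta_i$ is 1 if window $i$ of $u$ equals $x$ and 0 otherwise. Now

$$\sum_{e\in\{0,1\}^m}(-1)^{m-\sum_ie_i}\Big(\sum_ie_i\zeta_i\Big)^m=m!\,\zeta_1\cdots\zeta_m,$$

because every monomial omitting some $e_i$ cancels. The left side of (14) is consequently $m!$ times the number of valid strings whose windows are all equal.

The first two windows are equal if and only if all blocks of $u_1$ are equal. Hence all windows are equal if and only if all blocks of $u$ are equal. Such a string is valid exactly when its common block satisfies $\varphi$. □

The Exponential Time Hypothesis (ETH) states that, for some $\delta_0>0$, no deterministic algorithm decides 3-SAT on $N$ variables in time $O(2^{\delta_0N})$ (Impagliazzo & Paturi, 2001). By the sparsification lemma (Impagliazzo, Paturi, & Zane, 2001), it implies that, for some $\delta>0$, time $O(2^{\delta N})$ is impossible even for formulas with at most $N$ variables and at most $N$ clauses.

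In the next theorem, $n$ is given in unary and time is measured in bit operations.

**Theorem 2.** *Fix $m\ge2$ and $\sigma\ge2$. Consider the computation of $K_m^n(A,B)$ for deterministic acyclic automata with at most $q$ states and all weights equal to 1.*

1. *The problem is #P-hard under polynomial-time Turing reductions.*
2. *Under ETH, there is a constant $c>0$, independent of $m$ and $\sigma$, such that no deterministic algorithm solves it in time*
$$(nq)^{O(1)}\,2^{c\sqrt{mn\log\sigma\log q}}.$$
*This holds even when $q\le n^2$.*

**Proof:** Counting the satisfying assignments of a 3-CNF formula is #P-complete (Valiant, 1979). For the first claim, apply Proposition 5 with $g=1$. Any unused variables added to reach $pb$ multiply the count by a known power of 2.

For the second claim, let $\varphi$ have at most $N$ variables and at most $N$ clauses. Choose an integer $g$ with $\log N\le g=o(N)$, and put

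$$p=\lceil N/b\rceil,\qquad r=\Big\lceil\frac{N}{(m-1)g}\Big\rceil.$$

Proposition 5 reduces the satisfiability of $\varphi$ to two kernel computations in time $2^{o(N)}$. Their parameters satisfy

$$n=(2+o(1))\frac{N^2}{(m-1)gb},\qquad \log q\le g+2\log N+O(1)\le(3+o(1))g.$$

Since $m/(m-1)\le2$ and $(\log\sigma)/b\le2$, we obtain, for all large $N$,

$$mn\log\sigma\log q\le25N^2.$$

An algorithm with the stated running time would thus decide satisfiability in time $2^{5cN+o(N)}$. For $c=\delta/6$, this contradicts ETH. With $g=\lceil\log N\rceil$, we have $q\le8mnN$, which is at most $n^2$ for large $N$. □

Because $c$ is absolute, the dependence of the exponent in (1) on $m$ and $\sigma$ is optimal, as is its dependence on $n$. Larger choices of $g$ give the same bound for larger automata.[2]

## 6. Conclusion

Moment kernels can be computed exactly without enumerating their features, although every transducer representing a kernel of order $m\ge2$ has exponential size. The exponent $n\log\sigma$ of the transducer method can be replaced by $O(\sqrt{mn\log\sigma\log q})$, and under ETH this is optimal up to a constant factor. The same analysis of borders gives better bounds for a single sequence.

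The gain for the kernel concerns long $n$-grams, with $n\log\sigma$ large compared with $m\log q$. We claim no practical speedup for the short $n$-grams used in spoken-dialog classification. The best constant in the exponent remains to be determined.

## Notes

1. For rational weights, Theorem 1 also holds in bit operations, up to a factor polynomial in $m$, $n$, and the input length. The entries of the programs have a common denominator of polynomial length. Every number formed from them is a signed sum of at most exponentially many products of polynomially many entries, and so has polynomial length. The algorithms use subtraction, and we do not analyze their floating-point stability.
2. For a fixed rational $0<\eta<1$, the choice $g=\lceil N^{2\eta/(1+\eta)}\rceil$ gives a state bound $q$ with $\log q=\Theta(n^\eta)$. Theorem 2 concerns exact computation, and makes no claim about automata with fewer than $n$ states.
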